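# THE LEAST VIOLATION OF PRIOR QUASI-NEWTON RELATIONS BY SYMMETRIC UPDATES OF GIVEN RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well a deterministic symmetric update of rank $r$ can preserve all prior quasi-Newton relations. The steps are arbitrary, and the data agree with a well conditioned quadratic to a known relative accuracy $\varepsilon$. Apart from factors depending on $r$ and the number of steps, the least worst-case violation is $\varepsilon^{2r/(2r+1)}$, provided there are at least $r+2$ variables and steps. If the newest relation must hold exactly and $r\ge2$, the best exponent valid for all numbers of variables and steps is $(2r-3)/(2r-2)$. Both exponents are attained, from a suitable initial matrix, in $O(rn^2)$ operations per step.

## 1. Introduction

A variable metric method for minimizing $f(x)$, $x\in R^n$, maintains a symmetric approximation $H$ to the inverse hessian. After a step $\delta x$ with gradient change $\delta g$, it adds a correction of low rank, usually chosen so that the quasi-Newton relation $H_+\delta g=\delta x$ holds. Unless $f$ is quadratic, a symmetric matrix cannot in general satisfy the earlier relations as well, see Nazareth, 1983, Theorem 2.1, and Schnabel, 1983.

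Nazareth, 1983, proposed minimizing the violation $\|H_+\delta g_- -\delta x_-\|_W$ on the preceding step. He showed that, when $\delta x^T\delta g_-=0$, the BFGS update does so within the Broyden class, for a natural weight $W$. Mifflin & Nazareth, 1994, developed this into the least prior deviation update.

Two kinds of result concern several prior steps. For the symmetric rank-one update, Conn, Gould & Toint, 1991, bound the violations by a multiple of the variation of the hessian, see also Arguillère, 2013. They assume that each residual stays away from orthogonality to its step, and the multiple grows exponentially with the age of the relation. Gratton, Malmedy & Toint, 2013, and Scieur, Liu, Pumir & Boumal, 2021, fit several relations by least squares, but the rank of their correction grows with the number of relations.

Here we ask how far Nazareth's principle can be carried when all prior steps count and only the rank of the correction is restricted.

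Norms are Euclidean or spectral, and $X\le X'$ means that $X'-X$ is positive semidefinite. Let $0<\varepsilon<1$. We call a sequence of pairs $(\delta x_i,\delta g_i)$, $\delta g_i\ne0$, *$\varepsilon$-consistent* if there is a symmetric $A$ with

$$\tfrac12I\le A\le\tfrac32I,\qquad \|\delta x_i-A\delta g_i\|\le\varepsilon\|\delta g_i\|\quad\text{for all } i. \tag{1.1}$$

For such an $A$, the second condition holds along any steps if $\|\nabla^2f(x)^{-1}-A\|\le\varepsilon<\frac12$ for all $x$. Indeed, every averaged hessian then lies between $(A+\varepsilon I)^{-1}$ and $(A-\varepsilon I)^{-1}$.

A *rule of rank $r$* produces symmetric matrices $H_0,\dots,H_N$ with $\operatorname{rank}(H_k-H_{k-1})\le r$. The matrix $H_k$ may be any function of $n,N,\varepsilon$ and the first $k$ pairs. Thus the rule chooses $H_0$ and has unlimited memory. It is a *secant rule* if $H_k\delta g_k=\delta x_k$ for every $k$. Its *violation* is the supremum, over $\varepsilon$-consistent sequences, of

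$$\max_{1\le i\le k\le N}\ \frac{\|H_k\delta g_i-\delta x_i\|}{\|\delta g_i\|}. \tag{1.2}$$

Without the rank restriction, violation $\varepsilon$ is attainable: take for $H_k$ any $A$ that satisfies (1.1) for the first $k$ pairs. With the restriction it is not. We show that the largest exponent $\theta$ for which a bound $C(r,n,N)\,\varepsilon^\theta$ can be attained for all $n$ and $N$ is as follows.

| | $r=1$ | $r=2$ | $r=3$ | general $r$ |
|---|---|---|---|---|
| all rules | $2/3$ | $4/5$ | $6/7$ | $2r/(2r+1)$ |
| secant rules, $r\ge2$ | | $1/2$ | $3/4$ | $(2r-3)/(2r-2)$ |

Section 2 proves the lower bounds. Section 3 gives rules that attain these exponents, with constants independent of $n$ and polynomial in $N$. In the discussion we return to the Broyden class and to exact line searches.

## 2. Lower Bounds

We begin by asking when a symmetric correction is forced to have full rank.

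**Lemma 2.1:** Let $L\ge2$ and $\kappa>0$, and put $\sigma_b=\kappa L^{-2b}$, $c_b=\kappa L^{-b}$ for $b=1,\dots,d$. Let $D$ be a symmetric $d\times d$ matrix with

$$|D_{ab}|\le\eta/\sigma_a\quad(a<b),\qquad |(Dc)_b|\ge\mu L^b\quad(1\le b\le d),$$

where $\mu>0$ and $0\le16\eta\le\mu L$. Then $D$ is nonsingular and $\|D^{-1}\|\le2\sigma_1/\mu$.

**Proof:** For $a\ne b$ we have $|D_{ab}|c_a\le\eta L^bL^{-|a-b|}$. Also

$$\eta\sum_{a\ne b}L^{-|a-b|}\le4\eta/L\le\mu/4.$$

Hence $|D_{bb}|c_b\ge\frac34\mu L^b$, that is, $\sigma_b|D_{bb}|\ge\frac34\mu$.

Let $\Sigma=\operatorname{diag}(\sigma_b)$. The off-diagonal entries of $\Sigma^{1/2}D\Sigma^{1/2}$ have modulus at most $\eta L^{-|a-b|}$. By Gershgorin's theorem its eigenvalues have modulus at least $\mu/2$, and the result follows. □

A consistent sequence can be lengthened by repeating its last pair. A bound on the violation of a rule therefore applies also to sequences of fewer than $N$ pairs.

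**Theorem 2.2:** Let $r\ge1$, $n,N\ge r+2$ and $\varepsilon\le2^{-(2r+1)}$. Every rule of rank $r$ has violation greater than $\varepsilon^{2r/(2r+1)}/320$.

**Proof:** Put $L=\varepsilon^{-1/(2r+1)}$, and suppose that the violation is at most $V=\varepsilon L/320$. Define $\sigma_b,c_b$ as in Lemma 2.1 with $d=r+1$ and $\kappa=L$. Then $\sigma_d=\varepsilon$.

Let $e_0,\dots,e_d$ be orthonormal and $c=\sum_{b=1}^dc_be_b$, so that $\|c\|\le2$. Present first the $r+1$ pairs

$$\delta x=\delta g=e_0,\qquad \delta x=\delta g=e_0+\sigma_be_b\quad(b=1,\dots,r), \tag{2.1}$$

and let $H$ be the resulting matrix. These pairs satisfy (1.1) with

$$A=I+\sum_{b=1}^d\pm\frac{\varepsilon}{2\sigma_b}\,e_be_b^T \tag{2.2}$$

for every choice of signs. The two possible values of $(Ac)_b$ differ by $\varepsilon L^b$. We can therefore choose the signs so that

$$|(Ac-Hc)_b|\ge\varepsilon L^b/2,\qquad b=1,\dots,d. \tag{2.3}$$

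Now present $\delta g=c$, $\delta x=Ac$, and let $D=H_+-H$. Both $H$ and $H_+$ satisfy the relations (2.1) to relative accuracy $V$. Thus $\|De_0\|\le2V$ and $\|D(e_0+\sigma_be_b)\|\le3V$, which give

$$\|De_b\|\le5V/\sigma_b,\qquad 1\le b<d. \tag{2.4}$$

Since $\|H_+c-Ac\|\le2V$, (2.3) gives $|(Dc)_b|\ge\varepsilon L^b/4$.

Lemma 2.1, with $\eta=5V$ and $\mu=\varepsilon/4$, now shows that the block of $D$ on $e_1,\dots,e_d$ is nonsingular. Hence $\operatorname{rank}D\ge r+1$, a contradiction. □

For secant rules we use this construction repeatedly, to occupy $r-1$ units of rank at each step. What remains of the correction is nearly a rank-one secant update in a plane, and we make that update unstable.

**Theorem 2.3:** Let $r\ge2$ and $q\ge2$ be integers, and suppose that $L=\varepsilon^{-1/(2r-2)}\ge2^q$. If $n\ge2+q(r-1)$ and $N\ge2+qr$, then every secant rule of rank $r$ has violation greater than

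$$\frac{\varepsilon^{(2r-3)/(2r-2)}}{128\,q\,L^{1/q}}. \tag{2.5}$$

**Proof:** Put

$$\gamma=L^{1/q}\ge2,\qquad \nu=\frac1{128q\gamma},\qquad V=\nu\varepsilon L,\qquad \tau=2\nu\varepsilon,\qquad \alpha=\frac{\varepsilon}{2q}=32\gamma\tau.$$

Then $V$ is the number (2.5), and $\nu\le1/512$. Suppose that the violation is at most $V$. Define $\sigma_b,c_b$ with $d=r-1$ and $\kappa=1$, so that again $\sigma_d=\varepsilon$.

(i) *The sequence.* Take a plane $U$ with orthonormal basis $e_0,e_0'$. Take also $q$ blocks of $d$ further vectors, all these vectors being orthonormal. Present $\delta x=\delta g=e_0+\sigma_be_b$ for each vector $e_b$ of each block. Then present $\delta x=\delta g=e_0'$, and finally $\delta x=\delta g=e_0$. From this point on, every matrix $H$ produced satisfies

$$\|(H-I)x\|\le\sqrt2\,V\|x\|,\qquad x\in U. \tag{2.6}$$

Let $E$ denote the $2\times2$ block of $H-I$ on $U$. At present $Ee_0=0$, because the rule is a secant rule.

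The matrix $A$ will have the form (2.2) on each block and be the identity elsewhere. There follow $q$ rounds. In round $i$ we form $c$ in the $i$th block, choose the signs of that block to satisfy (2.3), and present

$$\delta g=w+c,\qquad \delta x=w+\xi+Ac.$$

The vectors $w,\xi\in U$ are specified in (iii). They satisfy $\|w\|=1$ and $\|\xi\|\le\varepsilon$, so the sequence remains consistent.

(ii) *The effect of a round.* Let $D=H_+-H$, and let the subscript $B$ refer to the current block. The bound (2.4) holds as before. The relation $H_+\delta g=\delta x$ gives

$$(Dc)_b=(Ac-Hc)_b-(H_+w)_b.$$

By (2.3) and (2.6) this has modulus at least $\varepsilon L^b/4$. Lemma 2.1 shows that $D_{BB}$ is nonsingular, with $\|D_{BB}^{-1}\|\le8/(\varepsilon L^2)$. Since $\operatorname{rank}D\le d+1$, the Schur complement

$$R=D_{UU}-D_{UB}D_{BB}^{-1}D_{BU}$$

has rank at most one. By (2.6), $\|D_{UB}\|\le3V$. Therefore

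$$\|E_+-E-R\|\le72\nu^2\varepsilon\le\tau. \tag{2.7}$$

Projecting $H_+\delta g=\delta x$ onto $U$, and using (2.6) and $\|c\|\le2/(\sqrt3L)$, we also obtain

$$\|E_+w-\xi\|\le\sqrt2\,V\|c\|\le\tau. \tag{2.8}$$

(iii) *The choice of $w$ and $\xi$.* Let $E$ have orthonormal eigenvectors $w_1,w_2$ and eigenvalues $\lambda_1,\lambda_2$, with $|\lambda_1|\le|\lambda_2|$. Put $\Lambda(E)=|\lambda_2-\lambda_1|$ and $\Lambda'=\max(\Lambda(E),2\alpha)$.

If $\Lambda(E)<2\alpha$, take $w=w_1$ and $\xi=\lambda_1w_1+\alpha w_2$. Otherwise take

$$w=w_1\cos\varphi+w_2\sin\varphi,\qquad \sin^2\varphi=\alpha/\Lambda(E),\qquad \xi=(w^TEw)w.$$

In both cases

$$\|\xi\|\le|\lambda_1|+\alpha,\qquad w^T(\xi-Ew)=0,\qquad \|\xi-Ew\|^2\ge\alpha\Lambda'/2\ge\alpha^2. \tag{2.9}$$

By (2.8) and (2.9), $|\lambda_1|$ grows by at most $\alpha+\tau\le2\alpha$ per round. It starts at zero, so $\|\xi\|\le2\alpha q=\varepsilon$ in every round, as required.

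(iv) *Growth.* By (2.7) and (2.8), $Rw$ is within $2\tau\le\alpha/2$ of $\xi-Ew$. Hence (2.9) gives

$$|w^TRw|\le2\tau,\qquad \|Rw\|^2\ge\alpha\Lambda'/8.$$

A symmetric matrix of rank at most one satisfies $\|Rw\|^2=\|R\|\,|w^TRw|$. Thus

$$\Lambda(R)=\|R\|\ge\frac{\alpha\Lambda'}{16\tau}=2\gamma\Lambda'.$$

On symmetric $2\times2$ matrices, $\Lambda$ is a seminorm with $\Lambda(X)\le2\|X\|$. So (2.7) gives

$$\Lambda(E_+)\ge2\gamma\Lambda'-\Lambda(E)-2\tau\ge\gamma\Lambda'.$$

After $q$ rounds, $\Lambda(E)\ge2\alpha\gamma^q=\varepsilon L/q$. But (2.6) gives $\Lambda(E)\le3V<\varepsilon L/q$, a contradiction. □

Since $q$ is arbitrary, no exponent larger than $(2r-3)/(2r-2)$ is valid for all $n$ and $N$. When $L\ge4$ we may also take $q=\lfloor\log_2L\rfloor$. The example then has at most $2+\log_2(1/\varepsilon)$ steps, and the denominator in (2.5) is at most $512\log_2L$.

The proofs are unaffected if each pair is rescaled to a preassigned length $\|\delta g_i\|$. The next lemma therefore shows that both examples come from smooth functions. Its device, interpolation followed by convex conjugation, is also used by Liu, Li & Wen, 2026.

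**Lemma 2.4:** There is an absolute constant $C$ with the following property. Suppose that $N$ pairs satisfy (1.1), that $\|\delta g_{i+1}\|\le\|\delta g_i\|/4$, and that $C\varepsilon\le\frac14$. Then the pairs are the successive steps and gradient changes of a smooth strongly convex $f$ with $\|\nabla^2f(x)^{-1}-A\|\le C\varepsilon$ for all $x$.

**Proof:** For $0\le i\le N$ put $g_i=-\sum_{j>i}\delta g_j$ and $x_i=-\sum_{j>i}\delta x_j$. For $i<N$ put $\ell_i=\|\delta g_{i+1}\|$. Then

$$\tfrac23\ell_i\le\|g_i\|\le\tfrac43\ell_i,\qquad \|x_i-Ag_i\|\le\tfrac43\varepsilon\ell_i.$$

The balls with centres $g_i$ and radii $\ell_i/4$ are thus disjoint, and they exclude $g_N=0$. Fix a smooth function $\chi$ equal to one near $0$ and to zero on $[1,\infty)$, and let

$$\psi(g)=\tfrac12g^TAg+\sum_{i<N}(x_i-Ag_i)^T(g-g_i)\,\chi\big(4\|g-g_i\|/\ell_i\big).$$

Then $\nabla\psi(g_i)=x_i$ and $\|\nabla^2\psi-A\|\le C\varepsilon$, where $C$ depends only on $\chi$. Take for $f$ the convex conjugate of $\psi$. □

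## 3. Updates that Attain the Bounds

We first build a reference matrix that fits the data, but whose changes have too high a rank. We split each change into parts belonging to different scales. Each part is then absorbed by a positive definite reserve, which needs only a rank-one correction per step.

Three of the ingredients are familiar. They are recursive least squares, geometrically spaced shifts as in the rational approximation of Newman, 1964, and the practice of keeping an approximation above its target, as in Rodomanov & Nesterov, 2021.

Fix a consistent sequence, with $A$ as in (1.1). Scale the pairs to

$$(s_i,y_i)=\frac{(\delta x_i,\delta g_i)}{\sqrt N\,\|\delta g_i\|},$$

and let $S,Y$ have as columns those received so far. Then $\|Y\|\le1$ and $\|S-AY\|\le\varepsilon$.

Given an integer $m\ge1$, put $K=\varepsilon^{-1/(m+1)}$ and $u_l=K^{-l}$. Thus $u_m=K\varepsilon=\varepsilon^{m/(m+1)}$. For $1\le l\le m$ define

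$$M_l=(u_l^2I+YY^T)^{1/2},\qquad P_l=M_l^{-2},\qquad F_l=u_l^2P_l,\qquad J_l=SY^TP_l.$$

Put also $M_0=P_0=F_0=I$, $J_0=0$, $F_{m+1}=-F_m$ and $J_{m+1}=J_m$. For $0\le p\le m$ and $1\le l\le m$,

$$\|M_p^{-1}\|\le1/u_p,\qquad \|M_p^{-1}Y\|\le1,\qquad \|M_pM_l^{-1}\|\le\max(1,u_p/u_l). \tag{3.1}$$

For symmetric $X$ let $|X|_p=\|M_pXM_p\|/u_p$. Then $|X|_p\le t$ means $-tu_pP_p\le X\le tu_pP_p$. By (3.1),

$$\|Xy_i\|\le|X|_p\quad\text{for every column } y_i \text{ of } Y. \tag{3.2}$$

Write $\operatorname{sym}X=(X+X^T)/2$. The reference matrix is

$$T=\sum_{l=1}^m\operatorname{sym}\big((F_{l-1}-F_{l+1})J_l\big). \tag{3.3}$$

When a new pair $(s,y)$ arrives, a superscript $+$ denotes the new value of a quantity, and a bar denotes the mean of its old and new values. For $1\le l\le m$ let $h_l=y^TP_ly$ and $v_l=P_ly/(1+h_l)$. The Sherman–Morrison formula gives

$$F_l^+=F_l-v_l(F_ly)^T,\qquad J_l^+=J_l+(s-J_ly)v_l^T. \tag{3.4}$$

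Call $p\in\{0,\dots,m\}$ *active* if $m-p$ is even. A *link* is an ordered pair $(l,j)$ with $1\le l\le m$ and $j=l\pm1$. Exactly one member of a link is active, and we say that the link belongs to that member. Each active $p$ has at most four links. Define

$$\omega_{lj}=(\bar F_j-\bar F_l)(s-J_ly)+(\bar J_j-\bar J_l)^TF_ly,$$

$$\Delta_p=\sum_{(l,j)\text{ belonging to }p}(l-j)\operatorname{sym}(\omega_{lj}v_l^T). \tag{3.5}$$

These quantities are computed without knowledge of $A$.

**Lemma 3.1:** With sums taken over active $p$:

(i) $T-A=\sum X_p$, where the $X_p$ are symmetric and $|X_p|_p\le6u_m$.

(ii) $T^+-T=\sum\Delta_p$, and $|\Delta_p|_p\le16u_m$. Here the norms are those in force before the new pair arrives.

**Proof:** For $0\le l\le m$ we have

$$J_l=A(I-F_l)+Z_l, \tag{3.6}$$

where $Z_0=0$ and $Z_l=(S-AY)Y^TP_l$ for $l\ge1$.

Consider a link $(l,j)$ with $j\le m$, belonging to $p$. Put $a=\min(l,j)$ and $\rho=u_p/u_{a+1}\ge1$, so that $\varepsilon\rho u_a=u_mu_p$. We claim that

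$$\|M_p(F_j-F_l)\|\le u_a,\qquad \|M_pZ_i^T\|\le\varepsilon\rho\quad(i=l,j). \tag{3.7}$$

The second bound follows from (3.1). For the first, suppose $a\ge1$. The matrices involved commute, $0\le F_a-F_{a+1}\le F_a$ and $M_p\le M_a$. Hence the norm is at most $\|M_aF_a\|\le u_a$. If $a=0$, the norm is $\|I-F_1\|$ or $\|YY^TM_1^{-1}\|$, and each is at most $1=u_0$.

Since $\|M_px\|\le\|M_p^+x\|$ for all $x$, (3.7) remains true when $F$ and $Z$ carry bars. The same holds for the bound $\|M_mF_m\|\le u_m$.

(i) Substitute (3.6) into (3.3). The terms containing $A$ telescope, leaving

$$T-A=-F_mAF_m+\sum_{\text{links}}(l-j)\operatorname{sym}\big((F_j-F_l)Z_l\big).$$

Let $X_p$ collect the links of $p$, and include $-F_mAF_m$ in $X_m$. By (3.7), a link with $j\le m$ contributes at most $u_m$ to $|X_p|_p$. The link $(m,m+1)$ contributes at most $2\varepsilon\le2u_m$, and $|F_mAF_m|_m\le\frac32u_m$. The index $m$ has at most two other links, so (i) follows.

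(ii) Apply the identity $F^+J^+-FJ=\bar F(J^+-J)+(F^+-F)\bar J$ to each term of (3.3). Using (3.4) and collecting the terms in $v_l$, we obtain

$$T^+-T=\sum_{l=1}^m\operatorname{sym}\Big(\big[(\bar F_{l-1}-\bar F_{l+1})(s-J_ly)+(\bar J_{l-1}-\bar J_{l+1})^TF_ly\big]v_l^T\Big).$$

The bracket equals $\omega_{l,l-1}-\omega_{l,l+1}$, which proves the identity in (ii).

For a link with $j\le m$, substitution of (3.6) makes the terms in $AF_ly$ cancel:

$$\omega_{lj}=(\bar F_j-\bar F_l)(s-Ay-Z_ly)+(\bar Z_j-\bar Z_l)^TF_ly.$$

Write $h=h_l$ and $\rho'=\max(1,u_p/u_l)$. Then $\rho'\le\rho$ and $\rho'u_l\le u_a$. By (3.1),

$$\|s-Ay-Z_ly\|\le\varepsilon(1+\sqrt h),\qquad \|F_ly\|\le u_l\sqrt h,\qquad \|M_pv_l\|\le\frac{\rho'\sqrt h}{1+h}.$$

Together with (3.7), these give

$$\|M_p\omega_{lj}\|\,\|M_pv_l\|\le\varepsilon\rho u_a\,\frac{\sqrt h+3h}{1+h}\le4u_mu_p.$$

Such a link therefore contributes at most $4u_m$ to $|\Delta_p|_p$.

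For the remaining link, $\omega_{m,m+1}=-2\bar F_m(AF_my+s-Ay-Z_my)$. With $h=h_m$, its contribution is at most

$$2\Big(\tfrac32u_m\sqrt h+\varepsilon(1+\sqrt h)\Big)\frac{\sqrt h}{1+h}\le6u_m.$$

Summing over the links of $p$ proves (ii). □

We now define the reserves. Let $\beta=32Nu_m$. For each active $p\ne1$, start with $E_p=(\beta/u_p)I$, and at each step put

$$G_p=E_p-\Delta_p,\qquad E_p^+=G_p-R_p, \tag{3.8}$$

where

$$R_0=0,\qquad R_p=\frac{G_pyy^TG_p}{\beta u_p+y^TG_py}\quad(p\ge2).$$

**Lemma 3.2:** Throughout the $N$ steps, for each active $p\neq1$,

$$X_p+E_p\ge0,\qquad |X_p+E_p|_p\le2\beta.$$

**Proof:** We show by induction that after $k$ steps

$$(1-t_k)\beta u_pP_p\le E_p\le(1+t_k)\beta u_pP_p,\qquad t_k=\frac k{2N}. \tag{3.9}$$

Equality holds for $k=0$. Lemma 3.1 gives $|\Delta_p|_p\le\beta/(2N)$, so $G_p$ satisfies (3.9) with $t_{k+1}$ in place of $t_k$. This completes the step for $p=0$.

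For $p\ge2$, $G_p$ is positive definite, and

$$(E_p^+)^{-1}=G_p^{-1}+\frac{yy^T}{\beta u_p},\qquad (\beta u_pP_p^+)^{-1}=(\beta u_pP_p)^{-1}+\frac{yy^T}{\beta u_p}.$$

Adding the same positive semidefinite matrix to both inverses preserves the two bounds. This proves (3.9). The lemma follows because $t_k\le\frac12$ and $|X_p|_p\le6u_m\le\beta/2$. □

**Theorem 3.3:** Let $n,N\ge1$ and $0<\varepsilon<1$.

(i) For $r\ge1$ there is a rule of rank $r$ with violation at most

$$65(r+1)N^{3/2}\,\varepsilon^{2r/(2r+1)}.$$

On every consistent sequence its matrices satisfy $A\le H_k\le H_{k-1}$, and so are positive definite.

(ii) For $r\ge2$ there is a secant rule of rank $r$ with violation at most

$$320\,rN^3\,\varepsilon^{(2r-3)/(2r-2)}.$$

If $\varepsilon$ is small enough in terms of $r$ and $N$, the rule can be chosen so that its matrices are positive definite on every consistent sequence.

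Each rule needs $O(rn^2)$ storage and $O(rn^2)$ operations per step.

**Proof:** Start from $H_0=\beta\sum u_p^{-1}I$. Here and below, sums run over active $p$.

(i) Take $m=2r$ and

$$H^+=H-\sum_{p\ge2}R_p.$$

This subtracts $r$ positive semidefinite matrices of rank one. Initially $T=0$, so Lemma 3.1(ii) and (3.8) show that $H=T+\sum E_p$ at all times. Thus

$$H-A=\sum(X_p+E_p)\ge0.$$

There are $r+1$ active indices. Lemma 3.2 and (3.2) give $\|(H-A)y_i\|\le2\beta(r+1)$. The violation is therefore at most $2\beta(r+1)\sqrt N+\varepsilon$, which proves (i).

(ii) Take $m=2r-3$, so that the active indices are $1,3,\dots,2r-3$. Put

$$\hat H=H-\sum_{p\ge3}R_p,\qquad z=s-\hat Hy,\qquad v=P_1y/h_1,$$

$$H^+=\hat H+zv^T+vz^T-(z^Ty)vv^T. \tag{3.10}$$

The last formula is the standard rank-two correction, see Dennis & Moré, 1977. Since $v^Ty=1$, we have $H^+y=s$. The total rank is at most $(r-2)+2$.

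Define $E_1=H-T-\sum_{p\ge3}E_p$, so that initially $|E_1|_1=\beta$. Put $G_1=E_1-\Delta_1$, $\Pi=I-vy^T$ and

$$\xi=(s-Ay)-X_1^+y-\sum_{p\ge3}(X_p^++E_p^+)y.$$

Then $\hat H=T^++\sum_{p\ge3}E_p^++G_1$ and $z=\xi-G_1y$. Hence (3.10) becomes

$$E_1^+=\Pi G_1\Pi^T+(\Pi\xi)v^T+v\xi^T. \tag{3.11}$$

Because $y^T\Pi=0$, for every $x$ we have

$$\|M_1^+\Pi x\|^2=\|M_1x\|^2-(y^Tx)^2/h_1\le\|M_1x\|^2. \tag{3.12}$$

Since $M_1^2\le2I$ and $\|y\|^2=1/N$, we also have $\|M_1^+v\|^2=1+1/h_1\le3N$.

By (3.1), $\|M_1^+Xy\|\le u_1|X|_p^+$ for symmetric $X$ and $p\ge1$. Using $\varepsilon=u_1u_m$ and the two lemmas, we obtain

$$\|M_1^+\xi\|\le u_1\big(\sqrt2\,u_m+6u_m+2\beta(r-2)\big)\le2(r-1)\beta u_1.$$

Inserting these estimates in (3.11) gives

$$|E_1^+|_1^+\le|E_1|_1+16u_m+4(r-1)\beta\sqrt{3N}\le|E_1|_1+8(r-1)\beta\sqrt N.$$

Thus $|E_1|_1\le8r\beta N^{3/2}$ throughout. Again $H-A=\sum(X_p+E_p)$, so (3.2) bounds the violation by

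$$\sqrt N\big(8r\beta N^{3/2}+6u_m+2\beta(r-2)\big)+\varepsilon\le10r\beta N^2=320rN^3u_m.$$

It remains to consider definiteness. We have $H\ge A+X_1+E_1$, and

$$\|X_1+E_1\|\le|X_1+E_1|_1/u_1\le262\,rN^{5/2}u_m/u_1.$$

If $r\ge3$, then $u_m/u_1\le\sqrt\varepsilon$, so $H$ is positive definite for small $\varepsilon$.

If $r=2$, the rule is just (3.10) with $\hat H=H$. When $20N\varepsilon\le1$, run it instead with $H_0=\frac32I$ and $u_1^2=20N\varepsilon$. Equation (3.11) holds with $E_1=G_1=H-A$ and $\xi=s-Ay$, where $\|\xi\|\le\varepsilon/\sqrt N$. Its last two terms together have norm $|\cdot|_1^+$ at most $5\varepsilon/u_1$. By (3.12) and induction,

$$H-A=Q+Q',\qquad Q\ge0,\qquad |Q|_1\le u_1,\qquad |Q'|_1\le5N\varepsilon/u_1=u_1/4,$$

where $Q$ arises from $H_0-A$ by the congruences in (3.11). Hence $H\ge\frac14I$, and the violation is at most $\frac54u_1\sqrt N+\varepsilon\le7N\sqrt\varepsilon$.

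Finally, the rules store only $H$, the $F_l$ and $J_l$, and the reserves. The matrices $M_l$, $T$, $X_p$ and $E_1$ occur only in the analysis. Each step consists of $O(r)$ matrix-vector products and rank-one modifications. □

## 4. Discussion

The loss in the exponent requires both symmetry and bounded rank. We saw in Section 1 that symmetry alone costs nothing. Bounded rank alone costs nothing in the exponent either. The nonsymmetric matrix $SY^T(\varepsilon^2I+YY^T)^{-1}$ changes by rank one at each step, and the decomposition (3.6) bounds its violation by $4\sqrt N\varepsilon$. By contrast, Theorem 2.2 shows that a symmetric rule with violation at most $C\varepsilon$, $C\ge1$, must have

$$2r+1\ge\frac{\log(1/\varepsilon)}{\log(320C)}$$

whenever $n,N\ge r+2$.

The quasi-Newton relation has been relaxed before in order to cope with noise, see Irwin & Haber, 2023, and Berglund, Zhang & Johansson, 2024. Our results measure what it costs to keep it. Fix $n\ge6$ and $N\ge10$, and take $q=4$ in Theorem 2.3. For small $\varepsilon$, every secant rule of rank two has violation at least a constant times $\varepsilon^{5/8}$. The rank-one rule of Theorem 3.3(i) has violation $O(\varepsilon^{2/3})$, and so does better than all of them.

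For the Broyden class started at $H_0=I$, the violation does not even tend to zero with $\varepsilon$. Present $\delta x=\delta g=e_1$, then $\delta x=\delta g=e_2$, and then $\delta g=e_1+e_3$, $\delta x=\delta g+\frac12e_4$. These pairs satisfy (1.1) with no error. The first two leave $H=I$. The third correction $D$ is symmetric with range in the span of $\delta g$ and $e_4$. Hence $De_1=\frac12D\delta g=\frac14e_4$ for every value of the parameter.

Nazareth's condition $\delta x^T\delta g_-=0$ does not remove the obstruction in Theorem 2.2. Take $n=N=2r+3$. Between successive pairs of that proof, insert a pair with $\delta x=\delta g$ equal to a new unit coordinate vector. The condition then holds at every step, and the proof is unchanged.

For a natural class of rules, this last example also arises with exact line searches. Suppose that $H_0=I$, that $H_k$ is a continuous function of the normalized pairs, and that $H_k=I$ whenever $\delta x_i=\delta g_i$ for all $i\le k$. Let $d_1,\dots,d_N$ be the unit directions of the steps in the example. Successive directions are orthogonal. Put $g_0=-d_1$, and for $1\le k<N$ put

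$$\delta x_k=-H_{k-1}g_{k-1},\qquad g_k=-t\|g_{k-1}\|\,\hat d_{k+1},$$

where $t>0$ and $\hat d_{k+1}$ is the component of $d_{k+1}$ orthogonal to $\delta x_k$. Take the last step along $-H_{N-1}g_{N-1}$, with $\delta g_N=A^{-1}\delta x_N$ and with the length that makes $g_N^T\delta x_N=0$.

As $t\to0$, the normalized pairs tend to those of the example. These satisfy (1.1) with $\varepsilon/2$, so the new pairs are $\varepsilon$-consistent for small $t$. For small $\varepsilon$, Lemma 2.4 and the addition of a linear term give a strongly convex function with these gradients. All the line searches are exact.

Suppose that (1.2) were at most $\varepsilon^{2r/(2r+1)}/320$ along a sequence $t\to0$. The limiting $\delta g_i$ form a basis, so $H_N$ would remain bounded. A limit point would be a correction of $I$ of rank at most $r$, and the proof of Theorem 2.2 excludes it. The lower bound therefore holds on an actual run of the method.

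For other rules, and in Theorem 2.3, our examples use steps that the method did not choose. We do not know the best exponents when a rule may also choose its steps. We make no claim about rates of convergence, and we have not tried to optimize the powers of $N$ in Theorem 3.3.

## REFERENCES

Arguillère, S. (2013), "Approximation of sequences of symmetric matrices with the symmetric rank-one algorithm and applications", arXiv:1306.6255.

Berglund, E., J. Zhang and M. Johansson (2024), "Soft quasi-Newton: guaranteed positive definiteness by relaxing the secant constraint", arXiv:2403.02448.

Conn, A.R., N.I.M. Gould and Ph.L. Toint (1991), "Convergence of quasi-Newton matrices generated by the symmetric rank one update", *Mathematical Programming*, 50, 177-195.

Dennis, J.E. and J.J. Moré (1977), "Quasi-Newton methods, motivation and theory", *SIAM Review*, 19, 46-89.

Gratton, S., V. Malmedy and Ph.L. Toint (2013), "Quasi-Newton updates with weighted secant equations", Report NAXYS-09-2013, University of Namur.

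Irwin, B. and E. Haber (2023), "Secant penalized BFGS: a noise robust quasi-Newton method via penalizing the secant condition", *Computational Optimization and Applications*, 84, 651-702.

Liu, B., C. Li and Z. Wen (2026), "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596.

Mifflin, R.B. and J.L. Nazareth (1994), "The least prior deviation quasi-Newton update", *Mathematical Programming*, 65, 247-261.

Nazareth, L. (1983), "An alternative variational principle for variable metric updating", IIASA Working Paper, WP-83-12.

Newman, D.J. (1964), "Rational approximation to |x|", *Michigan Mathematical Journal*, 11, 11-14.

Rodomanov, A. and Yu. Nesterov (2021), "Greedy quasi-Newton methods with explicit superlinear convergence", *SIAM Journal on Optimization*, 31, 785-811.

Schnabel, R.B. (1983), "Quasi-Newton methods using multiple secant equations", Report CU-CS-247-83, University of Colorado, Boulder.

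Scieur, D., L. Liu, T. Pumir and N. Boumal (2021), "Generalization of quasi-Newton methods: application to robust symmetric multisecant updates", arXiv:2011.03358.
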